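\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title[On the price of lost links]{On the price of lost links in the comparison of poverty and inequality over two periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergane and Lo derived confidence intervals, from panel data, for the variation of a poverty index, that of a Theil-like inequality measure, and their ratio. We determine how short such intervals can be when $n$ households are observed twice but the two lists of incomes are not linked. Coverage is required uniformly over all copulas, and over margins satisfying density, moment and non-degeneracy bounds. At every law whose margins are interior to this model, the local minimax length is asymptotically $2z\sqrt{\Gamma^\star/n}$. Here $z$ is the normal quantile, and $\Gamma^\star$ is the largest panel variance obtained by keeping the singular part of the law and re-pairing the rest. In particular, the worst-case variance cannot be improved at any copula with a density. A single interval attains the bound at all laws whose singular part lies on countably many unknown monotone curves. For Gaussian copulas with $\rho_n\to1$, over slowly shrinking neighbourhoods, the worst-case variance is unavoidable if $n^2(1-\rho_n)\to\infty$, and the panel variance is attained if $n^2(1-\rho_n)\to0$.
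\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec1}

\noindent To monitor the welfare of a population, one compares an index at two dates and asks whether its variation exceeds the sampling error. The variation depends only on the two income distributions. The sampling error also depends on how households move between the dates. Incomes are persistent, so a panel often gives much shorter intervals than two independent surveys. We ask how much of this gain survives when the household identifiers are lost.

\medskip

\noindent Let $(X_j,Y_j)$, $1\le j\le n$, be independent income couples with law $H$ on $(0,\infty)^2$ and margins $G=(G_1,G_2)$. For inequality we use the Theil-like family of Mergane and Lo \cite{ML},
\begin{equation}\label{I}
I(F)=\tau\left(\frac{\int h\,dF}{h_1(\mu)}-h_2(\mu)\right),\qquad \mu=\int x\,dF(x).
\end{equation}
It contains the generalized entropy, Theil, mean logarithmic deviation, Atkinson, Champernowne and Kolm measures. For poverty, with a fixed line $Z$, we use
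\begin{equation}\label{J}
J(F)=\int_{(0,Z]}\Lambda\big(F(Z),F(y)\big)\,\gamma(dy).
\end{equation}
This covers the Foster--Greer--Thorbecke, Sen, Kakwani and Shorrocks indices (Table \ref{t1}). The parameter $\theta$ is any one of
$$\Delta I=I(G_2)-I(G_1),\qquad \Delta J=J(G_2)-J(G_1),\qquad R=\Delta J/\Delta I .$$

\noindent It is shown in \cite{ML} that the empirical version $\theta_n$ is asymptotically normal, with a variance $\Gamma(H)$ that involves the copula. Lacking longitudinal data, the authors evaluate this variance on a pseudo-panel. This points to a gap: $\theta_n$ can be computed from the two sorted lists of incomes, while the usual estimate of its variance cannot. We call the two sorted lists the \emph{unlinked sample}.

\medskip

\noindent Conservative answers are known. Dufour and He \cite{DH} combine two marginal intervals for welfare indices. Cocci and Plagborg-M\o ller \cite{CP} add the two standard errors; see \cite{CST} and its references for extensions. The Fr\'echet--Hoeffding coupling gives the largest variance compatible with the margins, a device used by Aronow, Green and Lee \cite{AGL} in randomized experiments. Closest to our setting, Hang, Tang, Wang and Wang \cite{HTWW} study two-sample tests with hidden pairing. They obtain the root-$n$ detection rate and a transport calibration valid over all couplings. They also show, on finite alphabets and in smooth submodels, that exact calibration across couplings conflicts with root-$n$ power.

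\medskip

\noindent A bound that is sharp at the worst copula need not be optimal at the other ones, because unlinked lists do carry information on the dependence. This is the broken sample problem of DeGroot, Feder and Goel \cite{DFG}. For a known joint law, Bai and Hsing \cite{BH} and Jiao, Wu and Xu \cite{JWX} proved that dependence is consistently detectable exactly when the $\chi^2$-information is infinite or the maximal correlation is one. In the Gaussian model it is detectable as soon as $\rho_n\to1$ \cite{JWX}. One might therefore hope to detect persistence and then shorten the interval.

\medskip

\noindent We settle this question in the local minimax sense, for intervals valid over all copulas and over the margins of Section \ref{sec2}. The dividing line is not the one for detection: only the \emph{singular part} of $H$ can be exploited. To our knowledge, the exact constant at a given law, its attainment when the curves carrying the singular part are unknown, and the threshold for Gaussian copulas are new.

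\medskip

\noindent Section \ref{sec2} describes the optimality criterion, the model and the representation of the indices. Section \ref{sec3} contains the results and commentaries, Section \ref{sec4} the proofs, and Section \ref{sec5} two tables.

\section{Honest intervals and representation of the indices}\label{sec2}

\subsection{A short reminder on honest intervals}
Fix $\alpha\in(0,1)$, and let $z$ be the standard normal quantile of order $1-\alpha/2$. We write $\|H-H'\|=\sup_E|H(E)-H'(E)|$, and $|S|$ for the mass of a positive measure $S$. Let $\HH$ be a set of laws.

\begin{definition}
A sequence of intervals $CI_n$, computed from the unlinked sample and possibly randomized, is \emph{honest} if
$$\liminf_n\ \inf_{H\in\HH}\Prob_H\big(\theta(H)\in CI_n\big)\ge1-\alpha .$$
Its \emph{local length} at $H$, with radius $r$, is
$$L_n(H,r)=\sup\big\{\sqrt n\,\E_{H'}\len(CI_n):\ H'\in\HH,\ \|H'-H\|\le r\big\}.$$
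\end{definition}

\noindent As usual, the supremum over a neighbourhood rules out superefficiency. We shall use the following form of Pratt's classical bound \cite{Pr}, where $\ave$ denotes an arithmetic mean.

\begin{lemma}\label{pratt}
For each $\varepsilon>0$ there is a finite set $\mathcal T\subset\mathbb R$, containing $0$, with the following property. Let $dH_{n,t}=(1+tg_n/\sqrt n)\,dH_{n,0}$, where the $g_n$ are centred, uniformly bounded, and $\int g_n^2\,dH_{n,0}\to1$. Let $U_n\subset\mathcal T$ be computed from a sample of size $n$, with $\liminf_n\Prob_{H_{n,t}}(t\in U_n)\ge1-\alpha$ for all $t\in\mathcal T$. Then
$$\liminf_n\ \ave_{t\in\mathcal T}\E_{H_{n,t}}\diam U_n\ge2z-\varepsilon .$$
\end{lemma}

\subsection{Representation of the indices}
Fix constants $K$ and $\beta>2$. From now on, $\HH$ is the set of laws on $(0,\infty)^2$, with arbitrary copula, whose margins satisfy the two conditions below.

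\medskip

\noindent (H1) Each $G_i$ has a density bounded by $K$, and $\int(x^\beta+|h(x)|^\beta)\,dG_i\le K$.

\medskip

\noindent (H2) $G_i(Z)\ge1/K$ for $i=1,2$. If $\theta=R$, also $|\Delta I|\ge1/K$.

\medskip

\noindent The margins are \emph{interior} if they satisfy these conditions with some constant smaller than $K$. On the indices we assume throughout:

\medskip

\noindent (H3) On $(0,\infty)$, $h$ is continuous, and $h_1>0$ and $h_2$ are $C^1$. The function $\tau$ is $C^1$ on an open set that contains its argument in (\ref{I}) for every $F$ satisfying (H1). The measure $\gamma$ is finite, and $\Lambda$ is $C^1$ on $\{(v,u):0\le u\le v,\ 0<v\le1\}$.

\medskip

\noindent Put
\begin{align*}
\phi^I_F(x)&=\tau'\cdot\left\{\frac{h(x)}{h_1(\mu)}-\left(\frac{h_1'(\mu)\int h\,dF}{h_1(\mu)^2}+h_2'(\mu)\right)x\right\},\\
\phi^J_F(x)&=\int\big\{\partial_v\Lambda\ \mathbb I_{(x\le Z)}+\partial_u\Lambda\ \mathbb I_{(x\le y)}\big\}\,\gamma(dy),
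\end{align*}
with the derivatives evaluated at the arguments appearing in (\ref{I}) and (\ref{J}). According as $\theta$ is $\Delta I$, $\Delta J$ or $R$, let $\psi_i$ be
$$(-1)^i\phi^I_{G_i},\qquad(-1)^i\phi^J_{G_i}\qquad\text{or}\qquad(-1)^i\big(\phi^J_{G_i}-R\,\phi^I_{G_i}\big)/\Delta I,$$
centred under $G_i$. The panel variance is
$$\Gamma(H)=\int\Psi^2\,dH,\qquad\Psi(x,y)=\psi_1(x)+\psi_2(y).$$
For a measure $S$ whose margins are dominated by $G_1$ and $G_2$, put
$$\Gb(S)=\sup\{\Gamma(H'):\ H'\text{ has margins }G,\ H'\ge S\}.$$
The supremum is attained by coupling $\psi_1$ and $\psi_2$ increasingly on the mass not used by $S$. Thus $\Gb(0)$ is the Fr\'echet--Hoeffding worst case.

\medskip

\noindent Let $\theta_n$ and $\widehat\psi_i$ be obtained by substituting the empirical margins $\widehat G_i$ for $G_i$. A permutation $\sigma$ defines a pseudo-panel and its variance,
$$\widehat H_\sigma=\frac1n\sum_j\delta_{(X_j,Y_{\sigma(j)})},\qquad\widehat\Gamma(\sigma)=\frac1n\sum_j\big(\widehat\psi_1(X_j)+\widehat\psi_2(Y_{\sigma(j)})\big)^2 .$$
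For a difference $F$ of distribution functions, set $\|F\|_*=\sup|F|+|\int x\,dF|+|\int h\,dF|$. For pairs, add the two norms. The next lemma is a uniform version of the representation in \cite{ML}.

\begin{lemma}\label{rep}
The set $\HH$ is weakly compact and $\Gamma$ is continuous on it. Let $H\in\HH$ have margins $G$. As pairs of distribution functions $F,F'$ tend to $G$ for $\|\cdot\|_*$,
\begin{equation}
\theta(F')-\theta(F)=\sum_{i=1}^2\int\psi_i\,d(F_i'-F_i)+o(\|F'-F\|_*).\tag{R}
\end{equation}
If the sample is drawn from $H_n\in\HH$ and $H_n\to H$ weakly, then:
\begin{itemize}
\item[(a)] $\sqrt n(\theta_n-\theta(H_n))\to_d\mathcal N(0,\Gamma(H))$, and $\widehat\Gamma(\id)\to\Gamma(H)$ in probability.
\item[(b)] Let $S\le H$, and let $\sigma_n$ be random permutations with $\int f\,d\widehat H_{\sigma_n}\ge\int f\,dS-o_{\Prob}(1)$ for every continuous $f$ with values in $[0,1]$. Then $\widehat\Gamma(\sigma_n)\le\Gb(S)+o_{\Prob}(1)$.
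\end{itemize}
\end{lemma}

\section{Results and commentaries}\label{sec3}

\subsection{Notations}
Write $H=H_a+H_s$ for the decomposition into absolutely continuous and singular parts. It is the same with respect to Lebesgue measure and to $G_1\otimes G_2$. Our constant is
$$\Gamma^\star(H)=\Gb(H_s).$$
It satisfies $\Gamma(H)\le\Gamma^\star(H)\le\Gb(0)$. We denote by $H^+$ the comonotone law with margins $G$.

\medskip

\noindent A planar set is \emph{monotone} if $(x-x')(y-y')$ is nonnegative for all pairs of its points, or nonpositive for all of them. We call $H$ \emph{tame} if $H_s$ is carried by countably many monotone sets. This is a property of the copula. It holds for copulas with a density, for Marshall--Olkin copulas, for the Fr\'echet bounds and their shuffles, and for countable mixtures of these.

\medskip

\noindent We now build an interval. For $2\le m\le n$, consider the polygonal lines that start at the origin, have vertices in $(mn)^{-1}\mathbb Z^2$, and consist of $\lfloor n/\sqrt m\rfloor$ edges of length between $0$ and $m/n$. Let $\mathcal E_{n,m}$ be the family of their closed $2/(mn)$-neighbourhoods, which we call tubes. Put
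$$b_{n,m}=8K^2n/\sqrt m+\sqrt{2n\log(n^2\,\#\mathcal E_{n,m})}.$$
For a permutation $\sigma$ and a set $E$, let $M_\sigma(E)$ be the largest number of pairs $(j,k)$, no two with the same $j$ or the same $k$, such that $k\ne\sigma(j)$ and $(X_j,Y_k)\in E$. It counts the coincidences in $E$ that $\sigma$ leaves unexplained. Call $\sigma$ \emph{admissible} if
$$M_\sigma(E)\le b_{n,m}\quad\text{for all }2\le m\le n\text{ and }E\in\mathcal E_{n,m}.$$
Let $\widehat\Gamma_n$ be the maximum of $\widehat\Gamma(\sigma)$ over the admissible $\sigma$, truncated at $1+\sup_\HH\Gamma$. It does not depend on the order of either list. Finally set
$$CI_n^\star=\Big[\theta_n\pm n^{-1/2}\big(z\,\widehat\Gamma_n^{1/2}+\eta_n\big)\Big],$$
where $\eta_n\downarrow0$ slowly enough, at a rate depending only on the model and $\alpha$. If one of these quantities is undefined, set $CI^\star_n=\{0\}$.

\subsection{Main theorems}
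The first theorem is the lower bound. It makes no assumption on the copula.

\begin{theorem}\label{th1}
Let $CI_n$ be honest, let $H$ have interior margins, and let $\sqrt n\,r_n\to\infty$. Then
$$\liminf_nL_n(H,r_n)\ge2z\sqrt{\Gamma^\star(H)}.$$
\end{theorem}

\noindent The second shows that the constant is exact.

\begin{theorem}\label{th2}
The interval $CI_n^\star$ is honest. For every tame $H\in\HH$ and every $r_n\to0$, it satisfies
$$\limsup_nL_n(H,r_n)\le2z\sqrt{\Gamma^\star(H)}.$$
For any one prescribed law in $\HH$, tame or not, an honest modification of $CI_n^\star$ satisfies this bound at that law as well.
\end{theorem}

\noindent The third locates the passage from the absolutely continuous case to the singular one.

\begin{theorem}\label{th3}
Let the laws $H_n$ have fixed interior margins $G$.
\begin{itemize}
\item[(i)] Suppose that $H_n$ is a mixture of $k_n=o(n)$ product laws, and that $nr_n^3/k_n\to\infty$. Then every honest interval satisfies
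$$\liminf_nL_n(H_n,r_n)\ge2z\sqrt{\Gb(0)}.$$
\item[(ii)] If $H_n$ has the Gaussian copula of parameter $\rho_n\ge0$ and $n^2(1-\rho_n)\to\infty$, the same conclusion holds for some $r_n\to0$.
\item[(iii)] If $H_n$ has the Gaussian copula and $n^2(1-\rho_n)\to0$, then for every $r_n\to0$ the interval $CI^\star_n$ satisfies
$$\limsup_nL_n(H_n,r_n)\le2z\sqrt{\Gamma(H^+)}.$$
\end{itemize}
\end{theorem}

\noindent The last one shows that tameness cannot simply be removed from Theorem \ref{th2}. If $\Gamma(H^+)<\Gb(0)$, no single interval is optimal at all laws.

\begin{theorem}\label{th4}
Let $CI_n$ be honest, $G$ interior, $\sqrt n\,r_n\to\infty$ and $\varepsilon>0$. There is a singular law $H$ with margins $G$ such that
$$\Gamma^\star(H)\le\Gamma(H^+)+\varepsilon\qquad\text{and}\qquad\limsup_nL_n(H,r_n)\ge2z\sqrt{\Gb(0)}-\varepsilon .$$
\end{theorem}

\subsection{Commentaries and applications}

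\subsubsection{Copulas with a density}
Here $\Gamma^\star(H)=\Gb(0)$, however persistent incomes are. Any rule that pairs the two lists by their incomes and then applies the panel formula is subject to this bound, if it is honest. No tubes are needed to attain it: pair the sorted values of $\widehat\psi_1(X_j)$ with the sorted values of $\widehat\psi_2(Y_j)$. This maximizes $\widehat\Gamma(\sigma)$, and Lemma \ref{rep} applies with $S=0$.

The loss can be arbitrarily large. Take for $\theta$ the variation of the headcount ratio, with $G_1(Z)=G_2(Z)=v\le1/2$. Then $\Gamma(H)$ is the probability of crossing the poverty line, whereas $\Gb(0)=2v$. If $v=0.1$ and two per cent of the households cross the line, losing the links costs a factor of ten in sample size. Table \ref{t2} compares the methods.

\subsubsection{Movers and stayers}
Suppose that a fraction $p$ of the households keep their rank, so that $H=pH^++(1-p)H'$, with $H'$ absolutely continuous. Then
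$$\Gamma^\star(H)=p\,\Gamma(H^+)+(1-p)\,\Gb(0).$$
The interval $CI^\star_n$ attains this value without knowing $p$ or the margins. When $p>0$ and $\Gamma(H^+)<\Gb(0)$, it is therefore asymptotically shorter than any interval calibrated on the worst copula. The proof shows that every admissible pairing relinks all but $o_{\Prob}(n)$ of the stayers.

\subsubsection{The threshold}
In Theorem \ref{th3}, a typical household moves by about $n\sqrt{1-\rho_n}$ places in the ranking. The whole gain is lost once this number tends to infinity, however slowly. The scale $1-\rho_n\asymp n^{-2}$ is known as the one at which individual links can be recovered under a known Gaussian law \cite{KN}. Thus, with unknown margins, certifying a small variance requires the same scale as recovering the links.

\subsubsection{Scope}
The lower bounds use honesty over all copulas and over margins that need not be smooth. They do not apply to surveys known to be independent. We do not treat the window where $n^2(1-\rho_n)$ has a finite positive limit, and we do not claim that $CI_n^\star$ can be computed quickly.

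\section{Proofs of the theorems}\label{sec4}

\subsection{Proofs of the lemmas of Section \ref{sec2}}

\begin{proof}[Proof of Lemma \ref{pratt}]
Take $\mathcal T=\delta\mathbb Z\cap[-T,T]$, and let $\varphi$ be the standard normal density. Under $H_{n,0}$, the log-likelihood ratios are $tV_n-t^2/2+o_{\Prob}(1)$ with $V_n\to_d\mathcal N(0,1)$. By Le Cam's third lemma (see \cite{vdV}), every subsequence has a further one along which
$$\Prob_{H_{n,t'}}(t\in U_n)\to\int u_t(y)\varphi(y-t')\,dy\qquad(t,t'\in\mathcal T)$$
for some functions $u_t$ with values in $[0,1]$. Hence
$$\ave_{t'}\E_{H_{n,t'}}(\delta\,\#U_n)\to\ave_t\int u_t(y)\,\delta\sum_{t'}\varphi(y-t')\,dy.$$
Now let $\delta\to0$ and $T\to\infty$. Uniformly for $|t|\le T-2\sqrt T$ and $|y-t|\le\sqrt T$, we have $\delta\sum_{t'}\varphi(y-t')\to1$. Over this range of $y$, the integral of $u_t(y)\varphi(y-t)$ is at least $1-\alpha-o(1)$. By the Neyman--Pearson lemma, the integral of $u_t$ is then at least $2z-o(1)$. Finally, $\diam U_n\ge\delta(\#U_n-1)$.
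\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
The margins satisfying (H1) form a tight and closed set. On it, weak convergence implies convergence for $\|\cdot\|_*$, by P\'olya's theorem and uniform integrability. So (H2) is a closed condition and $\HH$ is compact. Formula (R) is the mean value theorem applied to the $C^1$ functions of (H3).

Each $\psi_i$ is a linear combination of $x$ and $h(x)$, plus a function of bounded variation. The two coefficients, and the last term in the uniform norm, depend continuously on the margins for $\|\cdot\|_*$. Under the laws of $\HH$, the function $\Psi$ is almost everywhere continuous and has bounded moments of order $\beta$. This gives the continuity of $\Gamma$.

The empirical margins are within $O_{\Prob}(n^{-1/2})$ of those of $H_n$ for $\|\cdot\|_*$. Thus (R) and Lyapunov's theorem give the normal limit. Moreover, in probability, $\widehat G_i\to G_i$ and
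$$\int(\widehat\psi_i-\psi_i)^2d\widehat G_i\to0,\qquad\int\psi_i^2\,d\widehat G_i\to\int\psi_i^2\,dG_i,\qquad\int\Psi^2d\widehat H_{\id}\to\Gamma(H).$$
This proves (a).

For (b), pass to a subsequence along which these convergences hold almost surely, as does the hypothesis for a countable dense family of compactly supported $f$. Every weak limit point $H'$ of $\widehat H_{\sigma_n}$ then has margins $G$ and dominates $S$. Since $\Psi^2\le2\psi_1^2+2\psi_2^2$ is asymptotically uniformly integrable, $\widehat\Gamma(\sigma_n)\to\Gamma(H')\le\Gb(S)$ along the corresponding subsequence.
\end{proof}

\subsection{Hiding a pairing in the margins}
The lower bounds rest on an exact identity for Poisson tables. Let $c=(c_{ll'})$ be a nonnegative square matrix indexed by nonzero labels, and let $x,y$ be vectors. Border $c$ by
$$c_{l0}=x_l-\sum_{l'\ne0}c_{ll'},\qquad c_{0l'}=y_{l'}-\sum_{l\ne0}c_{ll'},\qquad c_{00}=0.$$
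Call $\omega=(x,y,c)$ \emph{feasible} if these entries are nonnegative. In that case, take independent Poisson variables whose means form the bordered matrix. Let $\mathcal L_\omega$ be the joint law of the totals of the rows and columns with nonzero label. For a signed measure $\nu$ on feasible triples, put $\mathcal L\nu=\int\mathcal L_\omega\,d\nu(\omega)$.

\begin{lemma}\label{poi}
Let $(x,y)$ have a smooth, compactly supported density $f$, on whose support $(x,y,c)$ and $(x,y,c')$ are feasible. Let $\nu$ and $\nu'$ be the laws of these two triples. Let $e$ be the image of the signed measure
$$\sum_{l,l'\ne0}(c'_{ll'}-c_{ll'})\,\partial_{x_l}\partial_{y_{l'}}f(x,y)\,dx\,dy\,du,\qquad0\le u\le1,$$
under $(x,y,u)\mapsto(x,y,(1-u)c+uc')$. Then $e$ has total mass zero and $\mathcal L\nu'=\mathcal L(\nu+e)$.
\end{lemma}

\begin{proof}
The generating function of $\mathcal L_\omega$ at the point $((1+a_l),(1+b_{l'}))$ is $\exp(a\cdot x+b\cdot y+a^{\top}cb)$. On this function, $\partial_{c_{ll'}}$ acts as $\partial_{x_l}\partial_{y_{l'}}$. Integrate along the segment from $c$ to $c'$, then integrate by parts in $x_l$ and $y_{l'}$. The mass is zero because the derivatives of $f$ integrate to zero.
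\end{proof}

\begin{proposition}\label{prop}
Let $G$ be interior, $CI_n$ honest and $\varepsilon>0$. There is $N$, depending only on $\varepsilon$, $\alpha$ and $\Gb(0)$, such that the truncated length $\ell_n=\min(\sqrt n\len(CI_n),N)$ has the following property.

Let $H_n=S+A_n$ have margins $G$, where $S$ is a fixed measure and $A_n$ is a sum of $k_n\ge1$ product measures. Let $r_n\to0$, and assume
$$\text{\rm(a)}\ \ k_n=o(nr_n^3)\qquad\text{or}\qquad\text{\rm(b)}\ \ k_n=o(\sqrt n\,r_n).$$
Then there are $H_n'\in\HH$ with $\|H_n'-H_n\|\le r_n$ and
$$\liminf_n\E_{H_n'}\ell_n\ge2z\sqrt{\Gb(S)}-\varepsilon .$$
In case {\rm(b)} one can take $H_n'\ge(1-r_n)H_n$.
\end{proposition}

\begin{proof}
We may assume $\Gb(S)>0$. Write $r=r_n$. In both cases $\sqrt n\,r\to\infty$. Since $r$ may be divided by a constant, it suffices to obtain the conclusion with $O(r)$ in place of $r$. Take $\mathcal T$ from Lemma \ref{pratt} with accuracy $\varepsilon'=\min\{z,\varepsilon/(2\Gb(0)^{1/2})\}$, and put $N=(\Gb(0)^{1/2}+1)\diam\mathcal T$.

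\medskip

\noindent\emph{Step 1: an unfavourable pairing.} Fix a small $\delta>0$. Choose a measure $W$ such that $S+W$ has margins $G$ and $\Gamma(S+W)=\Gb(S)$. By approximation and rescaling, choose $\kappa>0$ and centred functions $s_1,s_2$, each with at most $d<\infty$ values, such that
$$\|\psi_i-\kappa s_i\|_{L^2(G_i)}\le\delta,\qquad\int s^2\,d(S+W)=1,\qquad s(x,y)=s_1(x)+s_2(y).$$
Then $|\kappa-\Gb(S)^{1/2}|\le2\delta$.

Choose integers $q=q_n$ with $k_n/q\to0$, such that (a), respectively (b), still holds with $q$ in place of $k_n$. Cut each product measure along the level sets of $s_1$ and $s_2$. Write each piece as a sum of proportional pieces of mass $1/q$, plus a remainder of smaller mass. This gives
$$H_n=S_n+q^{-1}\sum_lP_l\otimes Q_l,\qquad S_n\ge S,\qquad|S_n-S|\le d^2k_n/q\to0.$$
Here there are at most $q$ labels $l\ge1$, the $P_l,Q_l$ are probability laws, $s_1$ is constant under $P_l$, and $s_2$ is constant under $Q_l$.

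The measures $A_n$ and $W$ have the same margins. So we can permute the $Q_l$ in such a way that the frequencies of the values of $(s_1,s_2)$ converge to their masses under $W$. With this permutation $\pi$, the law
$$H_n^\pi=S_n+q^{-1}\sum_lP_l\otimes Q_{\pi(l)}$$
has margins $G$ and satisfies $\int s^2dH_n^\pi\to1$. Therefore $\kappa_n=\int\Psi s\,dH^\pi_n$ satisfies
\begin{equation}\label{kappa}
|\kappa_n-\Gb(S)^{1/2}|\le4\delta+o(1).
\end{equation}
If two labels in one cycle of $\pi$ have the same value of $s_1$, exchanging their images splits the cycle and preserves the frequencies. We may thus assume that all cycles have length at most $d$.

\medskip

\noindent\emph{Step 2: two priors giving the same counts.} Put $n'=(1-12r)n$ and $\lambda=n'/q$. For large $n$, we have $|ts|/\sqrt n\le r$ for all $t\in\mathcal T$. Fix a cycle of $\pi$, and consider two matrices indexed by its labels. The first, $c^{\id}$, is $\lambda$ times the identity. The only nonzero entries of the second are
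$$c^t_{l,\pi(l)}=\lambda\big(1+ts^{(l)}/\sqrt n\big),$$
where $s^{(l)}$ is the value of $s$ under $P_l\otimes Q_{\pi(l)}$.

Let $(x,y)$ be the vector of row and column sums of $c^t$, plus $r\lambda w$. The coordinates of $w$ are independent, with a fixed smooth density supported in $[1,3]$. All $x_l,y_l$ then lie in $[\lambda,(1+4r)\lambda]$, and both $(x,y,c^{\id})$ and $(x,y,c^t)$ are feasible. Call their laws $\nu_t^{\id}$ and $\nu_t$.

Lemma \ref{poi} gives $\mathcal L\nu_t=\mathcal L(\nu_t^{\id}+e_t)$. The total variation of $e_t$ is $O(\lambda/(r\lambda)^2)=O(q/(nr^2))$. Let $\Xi=\sum_{t\in\mathcal T}e_t^-$ be the sum of the negative parts, and set
$$\Pi_t=\frac{\nu_t+\Xi}{1+|\Xi|},\qquad\Pi_t^{\id}=\frac{\nu_t^{\id}+(e_t+\Xi)}{1+|\Xi|}.$$
These are probability measures, $\Xi$ does not depend on $t$, and
\begin{equation}\label{same}
\mathcal L\Pi_t=\mathcal L\Pi_t^{\id}.
\end{equation}
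The equality is exact, so no error accumulates over the cycles.

Draw a triple independently for each cycle, either all from their $\Pi_t$ or all from their $\Pi_t^{\id}$. Call a cycle and its labels \emph{ordinary} if the triple comes from the first term of the numerator, and \emph{exceptional} otherwise. The expected number of exceptional labels is $O(q^2/(nr^2))$. This is $o(rq)$ in case (a) and $o(1)$ in case (b).

\medskip

\noindent\emph{Step 3: from Poisson tables to samples of size $n$.} Put $P_0=G_1$ and $Q_0=G_2$. Using the bordered matrices of the triples drawn, define
$$\Theta=n'\big(1+ts/\sqrt n\big)S_n+\sum_{\text{cycles}}\ \sum_{l,l'}c_{ll'}\,P_l\otimes Q_{l'} .$$
A cycle of length $p$, ordinary or not, contributes the mass
$$\sum_lx_l+\sum_ly_l-\sum_{l,l'\neq0}c_{ll'}\in[p\lambda,(1+9r)p\lambda].$$
Hence $(1-r)n'\le|\Theta|\le(1-3r)n$.

Let $\zeta$ be the $(n+1)$-th point of an independent Poisson process of rate one on $(0,\infty)$. The \emph{good event} is that $|\zeta/n-1|\le r$ and that there are at most $rq$ exceptional labels, with none in case (b). Its probability tends to one. On it, define the law
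\begin{equation}\label{law}
\zeta^{-1}\Theta+\big(1-|\Theta|/\zeta\big)\,G_1\otimes G_2 .
\end{equation}
The last coefficient is at least $2r$ and is $O(r)$. Since all $x_l,y_l$ lie in $[\lambda,(1+4r)\lambda]$, the margins of (\ref{law}) have densities $1+O(r)$ with respect to $G_1$ and $G_2$. So the law belongs to $\HH$ for large $n$. Denote it by $H_{n,t}$ or $H^{\id}_{n,t}$, according to the prior used. We have
$$H^{\id}_{n,t}\ge(1-O(r))\Big(S_n+q^{-1}\sum_{l\text{ ordinary}}P_l\otimes Q_l\Big).$$
Thus $\|H^{\id}_{n,t}-H_n\|=O(r)$, and $H^{\id}_{n,t}\ge(1-O(r))H_n$ in case (b).

Mark the Poisson points in $(0,|\Theta|]$ by independent draws from $\Theta/|\Theta|$, and the other points by draws from $G_1\otimes G_2$. Given $\zeta$, the first $n$ points are an ordered uniform sample of $(0,\zeta)$. On the good event, their marks therefore form a sample from (\ref{law}).

Without conditioning on $\zeta$, the marks in $(0,|\Theta|]$ form a Poisson process of intensity $\Theta$. So, up to an event of probability $o(1)$, the two lists can be generated as follows:
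\begin{itemize}
\item draw a Poisson process of intensity $n'(1+ts/\sqrt n)S_n$;
\item draw the row and column totals of each cycle, and add to the lists that many independent values from the $P_l$ and the $Q_l$;
\item complete each list to size $n$ by independent values from $G_1$ or $G_2$.
\end{itemize}
By (\ref{same}), the result has the same law under the two priors. Averaging over each prior, conditioned on the good event, we obtain
\begin{equation}\label{transfer}
\E\big[\E_{H^{\id}_{n,t}}\ell_n\big]=\E\big[\E_{H_{n,t}}\ell_n\big]+o(1).
\end{equation}

\medskip

\noindent\emph{Step 4: the length.} Under $\Pi_t$, the joint law of $\zeta$, of the exceptional cycles and their triples, and of the vectors $w$ of the ordinary cycles does not depend on $t$. For each $n$, fix any values of these variables in the good event. Then
$$H_{n,t}=H_{n,0}+\frac t{\sqrt n}\big(sD-\bar s\,G_1\otimes G_2\big),$$
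where
$$D=\frac{n'}\zeta\Big(S_n+q^{-1}\sum_{l\text{ ordinary}}P_l\otimes Q_{\pi(l)}\Big),\qquad\bar s=\int s\,dD .$$
We have $D\le H_n^\pi$ and $|D|=1-O(r)$. Since $\int s\,dH_n^\pi=0$, also $|\bar s|\le r\|s\|_\infty$.

As $H_{n,0}\ge D+2r\,G_1\otimes G_2$, it follows that $dH_{n,t}=(1+tg_n/\sqrt n)\,dH_{n,0}$, where $g_n$ is centred, $|g_n|\le\|s\|_\infty$ and $\int|g_n-s|\,dH_{n,0}=O(r)$. Together with $\|H_{n,0}-H_n^\pi\|=O(r)$, this gives $\int g_n^2\,dH_{n,0}\to1$. By (R) and the Cauchy--Schwarz inequality,
$$\sqrt n\big(\theta(H_{n,t})-\theta(H_{n,0})\big)=t\int\Psi s\,dD+o(1)=t\kappa_n+o(1).$$

Put $U_n=\{t\in\mathcal T:\theta(H_{n,t})\in CI_n\}$. By the choice of $N$, we have $\ell_n\ge\kappa_n\diam U_n-o(1)$. Honesty, Lemma \ref{pratt} and (\ref{kappa}) give, for $\delta$ small,
$$\liminf_n\ \ave_t\E_{H_{n,t}}\ell_n\ge\big(\Gb(S)^{1/2}-4\delta\big)(2z-\varepsilon')\ge2z\sqrt{\Gb(S)}-\varepsilon .$$
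The fixed values were arbitrary, so the bound is uniform on the good event and may be averaged. By (\ref{transfer}), some $t$ and some realization of $H^{\id}_{n,t}$ provide the required $H_n'$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
We must pass from sums of products to a general density, without leaving a neighbourhood of radius $r_n$. The next lemma does this. Its spectral computation is that of Bai and Hsing \cite{BH}, applied to a difference of likelihoods.

\begin{lemma}\label{fock}
Let $A$ be a finite measure with margins $A_1,A_2$, such that $A\le b\,A_1\otimes A_2$ for some $b<\infty$. For each $\delta>0$ there is a finite sum $A'$ of product measures, with the same margins, having the following property. Whenever $c\ge0$, $W\ge0$ and $W+cA$ is a probability law, the unlinked samples from $W+cA$ and $W+cA'$ are within $\delta$ in total variation, for every $n$.
\end{lemma}

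\begin{proof}
We may assume $A\ne0$. Let $P,Q$ be the margins of $A/|A|$, and let $a$ be its density with respect to $P\otimes Q$. The Hilbert--Schmidt operator $T:L^2(Q)\to L^2(P)$ with kernel $a$ splits as $1\oplus T_0$, on constants and on centred functions, with $\|T_0\|\le1$.

Suppose first that $\|T_0\|<1$. Put the two lists of a sample of size $j$ from $A/|A|$ in independent random orders. Their density with respect to $P^{j}\otimes Q^{j}$ is
$$\frac1{j!}\sum_\sigma\prod_{i\le j}a(x_i,y_{\sigma(i)}).$$
This is the kernel of the symmetric tensor power $\Sym^jT\cong\bigoplus_{i\le j}\Sym^iT_0$. If $\lambda_1,\lambda_2,\dots$ are the singular values of $T_0$, then
$$\sum_{i\ge0}\|\Sym^iT_0\|_{HS}^2=\prod_{l}(1-\lambda_l^2)^{-1}<\infty .$$
Let $E_k,E_k'$ be the conditional expectations on increasing finite partitions that generate the Borel sets. Averaging $a$ over the rectangles of these partitions gives a finite mixture of product laws, with margins $P,Q$ and operator $E_kTE_k'$. For every $j$, the squared $L^2$ distance between the densities of the two unlinked samples is at most
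$$\sum_{i\ge0}\big\|\Sym^iT_0-\Sym^iE_k\,\Sym^iT_0\,\Sym^iE_k'\big\|^2_{HS}.$$
Each term is at most $\|\Sym^iT_0\|^2_{HS}$ and tends to zero as $k\to\infty$. So the sum tends to zero. Conditioning on the households drawn from $W$ proves the lemma in this case.

If $\|T_0\|=1$, compactness gives nonconstant $f,g$ with $f(x)=g(y)$ $A$-almost everywhere. Taking level sets, $A$ splits into two nonzero measures carried by $E\times F$ and $E^c\times F^c$. Their margins are restrictions of $A_1$ and $A_2$. So each satisfies the hypothesis with the same $b$, and hence has mass at least $1/b$. After finitely many splittings, all the pieces fall under the first case, and we replace them one at a time.
\end{proof}

\noindent We next find $A\le H_a$ satisfying the hypothesis of Lemma \ref{fock}, with $|H_a-A|$ arbitrarily small. Let $f$ be the density of $H_a$ with respect to $G_1\otimes G_2$, truncated at a high level, and let $\eta>0$. Starting from $E_0=F_0=(0,\infty)$, put
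\begin{align*}
E_{j+1}&=\Big\{x\in E_j:\int_{F_j}f(x,y)\,dG_2(y)\ge\eta\Big\},\\
F_{j+1}&=\Big\{y\in F_j:\int_{E_j}f(x,y)\,dG_1(x)\ge\eta\Big\}.
\end{align*}
Let $A$ be the restriction of $f\cdot G_1\otimes G_2$ to $\bigcap E_j\times\bigcap F_j$. Step $j$ removes a mass at most $\eta G_1(E_j\setminus E_{j+1})+\eta G_2(F_j\setminus F_{j+1})$, so at most $2\eta$ is removed in all. On the two intersections, the margins of $A$ have densities at least $\eta$ with respect to $G_1$ and $G_2$. Hence $A\le\eta^{-2}\|f\|_\infty A_1\otimes A_2$.

\medskip

\noindent Put $S=H-A$. We claim that $\Gb(S)\to\Gamma^\star(H)$ as $|H_a-A|\to0$. Clearly $\Gb(S)\le\Gamma^\star(H)$. Conversely, let $W$ have the margins of $H_a$. Let $f_1,f_2\le1$ be the densities of the margins of $A$ with respect to those of $H_a$. The measure $S+f_1(x)f_2(y)W$ has margins dominated by $G$, so it can be completed to a law with margins $G$. That law is within $2|H_a-A|$ of $H_s+W$. Since $\int|\Psi|^\beta$ is bounded over the laws with margins $G$, the claim follows.

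\medskip

\noindent We may assume $r_n\to0$. Fix $\varepsilon>0$ and take $N$ from Proposition \ref{prop}. Then take $A'$ from Lemma \ref{fock} with $\delta=\varepsilon/N$. Case (b) of the proposition, applied to the fixed law $S+A'$, gives laws $H'_n=(1-r_n)(S+A')+r_nW_n$ in $\HH$. The law $H_n''=(1-r_n)H+r_nW_n$ has the same margins as $H_n'$, so it belongs to $\HH$. It is within $r_n$ of $H$. By Lemma \ref{fock},
$$\liminf_nL_n(H,r_n)\ge\liminf_n\E_{H_n''}\ell_n\ge2z\sqrt{\Gb(S)}-2\varepsilon .$$
Let $\varepsilon\to0$ and $|H_a-A|\to0$. \qed

\subsection{Proof of Theorem \ref{th2}}
The idea that a smooth curve passes near few random points, proved by counting tubes, comes from the connect-the-dots problem \cite{ADHT}. Here the points are the $n(n-1)$ false pairs, which are dependent.

\medskip

\noindent\emph{Honesty.} The neighbourhood of one edge has area at most $(4+\pi)/n^2$. So each $E\in\mathcal E_{n,m}$ has area at most $8/(n\sqrt m)$. For $j\ne k$, the pair $(X_j,Y_k)$ has a density bounded by $K^2$, whatever the copula. Hence $\E M_{\id}(E)\le8K^2n/\sqrt m$.

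Changing one household changes $M_{\id}(E)$ by at most $2$. The bounded differences inequality \cite{McD} gives
$$\Prob\big(M_{\id}(E)\ge\E M_{\id}(E)+u\big)\le e^{-u^2/(2n)}.$$
Summing over $E$ and $m$, we find that the true pairing is admissible with probability at least $1-1/n$, under every law of $\HH$.

Now replace $\eta_n$ by a constant $\eta>0$. Along any weakly convergent sequence in $\HH$, Lemma \ref{rep}(a) shows that the lower limit of the coverage is at least $1-\alpha$. By compactness, the interval is honest. This holds for each $\eta>0$, so a diagonal argument provides $\eta_n\downarrow0$.

\medskip

\noindent\emph{Smooth curves lie in tubes.} Since $\#\mathcal E_{n,m}\le(2m^2+1)^{2n/\sqrt m}$, we have
\begin{equation}\label{b}
\lim_{m\to\infty}\limsup_{n\to\infty}b_{n,m}/n=0 .
\end{equation}
Let $\mathcal K$ be a finite union of compact $C^1$ arcs. It is contained in the image of one $C^1$ map $\chi:[0,a]\to\mathbb R^2$, with $\chi(0)=0$ and $|\chi'|\le1/2$. Fix $m>\max(a^2,1)$, and interpolate $\chi$ linearly with $\lceil an/m\rceil$ equal time steps. The error is $o(1/n)$, since $\chi'$ is uniformly continuous.

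Rounding the vertices to the grid moves them by at most $1/(\sqrt2\,mn)$. The edges then have length at most $m/(2n)+\sqrt2/(mn)\le m/n$, and for large $n$ there are at most $\lfloor n/\sqrt m\rfloor$ of them. Therefore, for large $n$,
\begin{equation}\label{cover}
\text{some }E_n\in\mathcal E_{n,m}\text{ contains the }1/(mn)\text{-neighbourhood of }\mathcal K .
\end{equation}

Let $H$ be tame and $\eta>0$. After a rotation by $\pi/4$ in one direction or the other, a monotone set lies in the graph of a $1$-Lipschitz function. Such a function agrees with a $C^1$ function outside a set of arbitrarily small measure $\delta$ \cite[Section 6.6]{EG}. The corresponding part of the graph projects on the first income axis onto a set of measure at most $\sqrt2\,\delta$. Its $H$-mass is thus at most $\sqrt2K\delta$. Consequently we can choose $\mathcal K$ with $H_s(\mathcal K^c)\le\eta$.

\medskip

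\noindent\emph{Length.} Let $\sigma$ be admissible. The pairs $(j,j)$ with $(X_j,Y_j)\in E_n$ and $\sigma(j)\ne j$ form one of the families counted by $M_\sigma(E_n)$. So there are at most $b_{n,m}$ of them. For $0\le f\le1$, this gives
\begin{equation}\label{key}
\int f\,d\widehat H_\sigma\ge\int_{E_n}f\,d\widehat H_{\id}-b_{n,m}/n .
\end{equation}
Draw the sample from any $H_n'\in\HH$ with $\|H'_n-H\|\to0$. The right side of (\ref{key}) is then at least $\int f\,dH_s-\eta-b_{n,m}/n-o_{\Prob}(1)$. We may take $\eta$ small and then $m$ large. By (\ref{b}) and Lemma \ref{rep}(b), applied to a maximizing $\sigma$, we get $\widehat\Gamma_n\le\Gamma^\star(H)+o_{\Prob}(1)$. As $\widehat\Gamma_n$ is bounded, the bound on the expected length follows.

\medskip

\noindent\emph{A prescribed law.} Let $E_0$ be a Lebesgue null Borel set carrying the singular part of this law. Add the condition $M_\sigma(E_0)=0$ to the definition of admissibility. The true pairing satisfies it almost surely under every law of $\HH$, so honesty is preserved. Inequality (\ref{key}) now also holds with $E_0$ in place of $E_n$ and without the last term, and we conclude as before. \qed

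\subsection{Proof of Theorem \ref{th3}}
For (i), decrease $r_n$ if necessary so that it tends to zero, and apply case (a) of Proposition \ref{prop} with $S=0$.

\medskip

\noindent For the Gaussian copula, write the normal scores as $\xi$ and $\rho_n\xi+\delta_n\xi'$. Here $\delta_n=(1-\rho_n^2)^{1/2}$, and $\xi,\xi'$ are independent standard normal variables.

In case (ii), $a_n=(n\delta_n)^{1/4}\to\infty$. Partition the line into the two tails outside $[-a_n,a_n]$ and intervals of length at most $\delta_n/a_n$. This takes $k_n\le2n/a_n^2+3=o(n)$ cells. Replace the first score by a fresh normal variable conditioned to lie in the same cell. The resulting law $\widetilde H_n$ has margins $G$ and is a mixture of $k_n$ product laws.

Two normal laws of variance $\delta_n^2$, whose means differ by at most $\delta_n/a_n$, are within $1/a_n$ in total variation. Hence $\|\widetilde H_n-H_n\|\le1/a_n+\Prob(|\xi|>a_n)\to0$. Part (i), applied to $\widetilde H_n$, gives the result with $r_n=\|\widetilde H_n-H_n\|+(k_n/n)^{1/4}$.

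\medskip

\noindent In case (iii), the uniform scores satisfy $|V-U|=o_{\Prob}(1/n)$. The monotone function $G_2^{-1}$ has a finite derivative almost everywhere, so
$$G_2^{-1}(V)-G_2^{-1}(U)=o_{\Prob}(1/n).$$
A draw from $H_n$ is thus within $o_{\Prob}(1/n)$ of a draw from $H^+$, which is singular and tame. Choose $\mathcal K$ with $H^+(\mathcal K^c)\le\eta$. By (\ref{cover}), $H_n(E_n)\ge1-\eta-o(1)$.

If $H'_n\in\HH$ and $\|H_n'-H_n\|\to0$, then $H_n'\to H^+$ weakly. Under $H_n'$, the right side of (\ref{key}) is at least $\int f\,dH^+-\eta-b_{n,m}/n-o_{\Prob}(1)$ for continuous $f$. We conclude by Lemma \ref{rep}(b) with $S=H^+$. \qed

\subsection{Proof of Theorem \ref{th4}}
We may assume $r_n\to0$. Let $C_0$ be the copula that is uniform on the $d$ diagonal squares of side $1/d$. By the weak continuity of $\Gamma$, we can choose $d$ so that every copula carried by these squares gives a variance at most $\Gamma(H^+)+\varepsilon$.

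We build random copulas $C_k$. Each takes finitely many values and is uniform on finitely many squares. Let $H_k$ be the law with copula $C_k$ and margins $G$. Apply case (b) of Proposition \ref{prop}, with $S=0$ and $\varepsilon/2$, to each possible value of $H_k$. We obtain a nonrandom $n_k>n_{k-1}$ (with $n_{-1}=1$) and a law $W_k$, depending on $C_k$, such that $(1-r_{n_k})H_k+r_{n_k}W_k$ belongs to $\HH$ and satisfies
$$\E\,\ell_{n_k}\ge2z\sqrt{\Gb(0)}-\varepsilon .$$
To obtain $C_{k+1}$, cut each square of $C_k$ into $n_k^3\times n_k^3$ subsquares. Keep those of a uniformly random permutation matrix, independently in each square. The $C_k$ converge to a copula carried by a null set. Let $H$ be the corresponding law. It is singular, so $\Gamma^\star(H)=\Gamma(H)\le\Gamma(H^+)+\varepsilon$.

Given $C_k$, draw at most $n_k$ points from the limit copula, and average over the later choices. With probability $1-O(1/n_k)$, their first coordinates fall in distinct subcolumns. Their subrows are then drawn without replacement within each square, and their positions in the subsquares are independent and uniform. The sample is therefore within $O(1/n_k)$, in total variation, of a sample from $C_k$.

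Let $V_k\in[0,N]$ be the expectation of $\ell_{n_k}$ under $(1-r_{n_k})H+r_{n_k}W_k$, a law of $\HH$. We have shown that $\liminf_k\E V_k\ge2z\sqrt{\Gb(0)}-\varepsilon$. By Fatou's lemma applied to $N-V_k$, some realization of $H$ satisfies $\limsup_kV_k\ge2z\sqrt{\Gb(0)}-\varepsilon$. Since $L_{n_k}(H,r_{n_k})\ge V_k$, the proof is complete. \qed

\section{Appendix and tables}\label{sec5}

\noindent Table \ref{t1} puts the usual poverty indices in the form (\ref{J}). It follows from Fubini's theorem: with $v=F(Z)$ and $\Lambda(v,0)=0$,
$$J(F)=\int_0^{v}\partial_u\Lambda(v,u)\ \gamma\big([F^{-1}(u),Z]\big)\,du .$$

\begin{table}[h!]
\begin{tabular}{l||c|c}
\hline
Index & $\Lambda(v,u)$ & $\gamma([x,Z])$\\
\hline\hline
FGT$(a)$, $a\ge0$ & $u$ & $(1-x/Z)^a$\\
Shorrocks, Thon & $2u-u^2$ & $1-x/Z$\\
Sen & $2u-u^2/v$ & $1-x/Z$\\
Kakwani$(k)$, $k\ge1$ & $v\{1-(1-u/v)^{k+1}\}$ & $1-x/Z$\\
\hline
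\end{tabular}
\caption{Poverty indices}\label{t1}
\end{table}

\noindent Table \ref{t2} gives the limit of $\sqrt n$ times the length for the variation of the headcount ratio, when $G_1(Z)=G_2(Z)=0.1$ and $\alpha=0.05$. Each marginal standard deviation is $0.3$, while $\Gb(0)=0.2$ and $\Gamma(H^+)=0$.

\begin{table}[h!]
\begin{tabular}{l||c}
\hline
Interval & Limit\\
\hline\hline
Intersection method \cite{DH}, with $\alpha$ split equally & $2.69$\\
Sum of the standard errors \cite{CP} & $2.35$\\
Optimum without links, any copula with a density & $1.75$\\
Optimum without links, movers and stayers with $p=0.75$ & $0.88$\\
Linked panel, $2\%$ of households crossing the line & $0.55$\\
\hline
\end{tabular}
\caption{Lengths for the variation of the headcount ratio}\label{t2}
\end{table}

\end{document}
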